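# A Sharp Fourier Threshold for Consistent Single-Index Dimension Reduction via Hellinger Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies when a one-dimensional central subspace can be estimated consistently with no smoothness condition on the link. Its starting point is the Hellinger correlation estimator of Hong, Kim and Song (2024). We fix the dimension $p\ge2$ and assume that the response has a conditional density and that every one-dimensional projection of the predictor has a density. Suppose the characteristic function of the predictor is $O(\omega(|\xi|))$, where $\omega$ is positive, smooth and nonincreasing and $t\omega(t)$ is nondecreasing. If $\int_0^\infty\omega^2<\infty$, the estimator is strongly consistent. If the integral diverges, no estimator is consistent at every such law. Indeed, any estimator that is consistent for smooth models becomes orthogonal to the true direction along a subsequence, under one fixed law with normal errors, a continuous link and smooth projected densities. This failure relies on predictors without a joint density. With normal errors, a Hölder link makes consistent estimation possible again, but the Hellinger correlation estimator can fail even when the link is linear.

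## 1. Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that retain everything $X$ says about a response $Y$. A subspace $S$, with orthogonal projection $P_S$, is *sufficient* if
$$Y\perp\!\!\!\perp X\mid P_SX .$$
A sufficient subspace contained in all the others is the *central subspace*. In a single-index model it is a line $\mathrm{Span}(\eta_0)$, so that $Y=g(\eta_0^\top X,\varepsilon)$ for a measurable link $g$ and an independent error $\varepsilon$.

Methods for estimating this line usually restrict the predictor or the link. Inverse regression (Li, 1991) needs a linearity condition on $X$, and forward regression (Xia et al., 2002) needs a smooth link. Recent efficiency theory also uses restrictions of these kinds (Xu et al., 2026). A third approach maximizes a measure of dependence (Yin and Cook, 2005; Sheng and Yin, 2013). The related kernel method of Fukumizu et al. (2009) is consistent under assumptions that include continuity of its population criterion in the direction.

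Hong, Kim and Song (2024) proposed to avoid both kinds of restriction by maximizing a nearest-neighbor estimate of the Hellinger correlation. Their Theorem 3.3 asserts consistency when $X$ and $Y$ have continuous distributions. Its proof takes a limit along data-dependent directions, although convergence is established only for fixed directions. This leaves two questions. When is the estimator consistent? Can any estimator dispense with both kinds of restriction?

We consider laws for which $Y$ has a conditional density and every projection $\alpha^\top X$ has a density, and we obtain the following answers.

- The estimator is strongly consistent if $X$ has a joint density, or if its characteristic function has a nonincreasing radial bound $\omega$ with $\int_0^\infty\omega^2<\infty$ (Theorem 3.3).
- For every regular bound $\omega$ whose square is not integrable, no estimator is consistent over the corresponding class (Theorems 3.4 and 3.5). On this scale, the Hellinger correlation estimator succeeds exactly when any method does.
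- With normal errors, some estimator is consistent for all Hölder links, with no further condition on $X$ (Proposition 3.6). The Hellinger correlation estimator is not, even for a linear link (Theorem 3.8).

Thus, if "continuous" means that $X$ has a joint density, we supply the missing step for responses with a conditional density. If it means only that every pair $(\alpha^\top X,Y)$ has a density, the consistency claim is false, and changing the estimator cannot repair it.

The lower bounds for index models known to us are minimax bounds, in which the unfavorable law changes with the sample size (Lin et al., 2021; Huang et al., 2023; Serdyukova, 2026). They do not exclude consistency at each fixed law. The closest impossibility results concern tests of conditional independence (Shah and Peters, 2020; Boeken et al., 2026).

Our construction combines three older ideas. Hiding one variable in the fine structure of another appears in Kimeldorf and Sampson (1978) and Shah and Peters (2020). Alternating between models to defeat a given estimator is used by Adams and Nobel (1998), among others. Singular measures with Fourier decay just short of square integrability, and the use of van der Corput's lemma to build them, go back to Ivashev-Musatov (1957); see also Körner (1977). The new task is to control all projections at once, so that the limiting model has exactly one sufficient direction.

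Section 2 collects background and preliminary lemmas. Section 3 presents the construction and the theorems. Section 4 discusses their scope.

## 2. Background and Motivation

Throughout, $p\ge2$ is fixed, observations are independent and identically distributed, and an estimator is a Borel function of the sample with values in $\mathbb S^{p-1}$. The error is measured by
$$\Delta(\alpha,\beta)=\|\alpha\alpha^\top-\beta\beta^\top\|=\{1-(\alpha^\top\beta)^2\}^{1/2}.$$
We write $\phi$ for the standard normal density and $\mathcal F\mu(\xi)=\int e^{i\xi^\top x}\mu(dx)$. In every additive model below, $\varepsilon$ is standard normal and independent of $X$.

### 2.1. SDR through the Hellinger correlation

We use the following condition.

**(D)** $Y$ has a conditional Lebesgue density given $X$, and $\alpha^\top X$ has a Lebesgue density for every $\alpha\in\mathbb S^{p-1}$.

Let $\mathcal P$ be the class of laws that satisfy (D) and have a one-dimensional central subspace $\mathrm{Span}(\eta_0)$. Under (D), the pair $(\alpha^\top X,Y)$ has a density $q_\alpha$ and a copula density $c_\alpha$. Its Hellinger correlation (Geenens and Lafaye de Micheaux, 2022) is a strictly decreasing function of the affinity
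$$\mathcal B(\alpha)=\iint_{[0,1]^2}\sqrt{c_\alpha}.$$

**Lemma 2.1.** *(a) Suppose (D) holds and $\mathrm{Span}(\eta)$ is sufficient. Then $\mathcal B(\alpha)\ge\mathcal B(\eta)$, with equality if and only if $\mathrm{Span}(\alpha)$ is sufficient.*

*(b) The map from a bivariate density $q$ to its copula density is continuous in $L^1$. The affinities of two densities $q,\tilde q$ differ by at most $3\|q-\tilde q\|_1^{1/2}$.*

*Proof.* (a) Let $E_0$ denote expectation under $P_X\otimes P_Y$. Put $\ell=dP_{XY}/d(P_X\otimes P_Y)$ and $\ell_\alpha=E_0(\ell\mid\alpha^\top X,Y)$. Jensen's inequality gives $\mathcal B(\alpha)=E_0\sqrt{\ell_\alpha}\ge E_0\sqrt \ell$. Equality holds exactly when $\ell=\ell_\alpha$, that is, when the law of $Y$ given $X$ depends only on $\alpha^\top X$.

(b) Let $q$ have marginal densities $q_1,q_2$, distribution functions $F_1,F_2$ and copula density $c$. For a continuous function $h$ on $[0,1]^2$,
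$$\|c-h\|_1=\iint|q-h(F_1,F_2)\,q_1q_2| ,$$
and the right side is continuous in $q$. Taking $h$ close to $c$ proves the first claim. The affinity equals $\langle\sqrt q,\sqrt{q_1q_2}\rangle$, so the second claim follows from $\|\sqrt a-\sqrt b\|_2^2\le\|a-b\|_1$. ∎

### 2.2. The nearest-neighbor estimator

For distinct points $z_1,\dots,z_n\in[0,1]^2$, put $R_i=\min_{j\ne i}|z_i-z_j|$ and $L(z)=\sum_iR_i$. Let $\hat U_i(\alpha)$ be the pair of ranks of $\alpha^\top X_i$ and $Y_i$, divided by $n+1$. The estimator of Hong et al. is a measurable choice of
$$\hat\eta_n\in\operatorname*{argmin}_{\alpha\in\mathbb S^{p-1}}\hat{\mathcal B}_n(\alpha),\qquad \hat{\mathcal B}_n(\alpha)=\frac{2\sqrt{n-1}}{n}L(\hat U(\alpha)).$$
For a density $c$ on $[0,1]^2$, let $b_n(c)$ be the expectation of $2\sqrt{n-1}\,L/n$ for $n$ independent points drawn from $c$. The pointwise limit of $b_n$ is classical (Leonenko et al., 2008), and the concentration argument below is that of Rhee (1993).

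**Lemma 2.2.** *(a) We have $|b_n(c)-b_n(\tilde c)|\le C\|c-\tilde c\|_1^{1/2}$, and $b_n(c)\to\iint\sqrt c$ uniformly on $L^1$-compact sets of densities.*

*(b) For $\delta>0$ and $n\ge n_0(\delta,p)$, every law satisfying (D) obeys*
$$P\Big\{\sup_\alpha|\hat{\mathcal B}_n(\alpha)-b_n(c_\alpha)|>\delta\Big\}\le n^{-2}.$$

*Proof.* The open discs with centers $z_i$ and radii $R_i/2$ are disjoint, so $\sum R_i^2\le C$. Each point is the nearest neighbor of at most six others. Consequently
$$|L(z)-L(z')|\le7\sum_i|z_i-z_i'|,\qquad |L(z)-L(z')|\le C\,\#\{i:z_i\ne z_i'\}^{1/2}.\tag{1}$$
For the second bound, note that changing $k$ points can increase at most $7k$ of the distances, and apply the Cauchy–Schwarz inequality.

(a) A maximal coupling and (1) give the first claim. If $c$ is continuous and positive, dominated convergence gives
$$b_n(c)=2\int c(z)\int_0^\infty\Big(1-\int_{|z'-z|\le r/\sqrt{n-1}}c(z')\,dz'\Big)^{n-1}dr\,dz\ \longrightarrow\ \iint\sqrt c .\tag{2}$$
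Such densities are dense, and equicontinuity completes the proof.

(b) Let $U_i(\alpha)$ be defined with the true marginal distribution functions, and let $\tilde{\mathcal B}_n(\alpha)$ be the corresponding statistic. Its mean is $b_n(c_\alpha)$. Under a product measure, the Hamming distance to a set of probability at least $1/2$ exceeds $k$ with probability at most $2e^{-k^2/(2n)}$ (McDiarmid, 1989). Apply this on both sides of a median and use (1). For each $\alpha$ and all $n\ge n_0(\delta)$,
$$P\{|\tilde{\mathcal B}_n(\alpha)-b_n(c_\alpha)|>\delta/2\}\le4e^{-\delta^4n/C}.\tag{3}$$

Symmetric differences $W$ of two closed half-spaces of $\mathbb R^{p+1}$ form a VC class. Let $\mathbb P_n$ be the empirical measure. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-n^{-3}$ all such sets satisfy
$$|\mathbb P_nW-PW|\le C\sqrt{\frac{PW\log n}{n}}+\frac{C\log n}{n}\le n^{-1/4}PW+C'n^{-3/4}\log n.\tag{4}$$
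Applying (4) to slabs shows that the nearest-neighbor distances of $\hat U(\alpha)$ and $U(\alpha)$ satisfy $|\hat R_i-R_i|\le2n^{-1/4}R_i+Cn^{-3/4}\log n$. Hence $\sup_\alpha|\hat{\mathcal B}_n-\tilde{\mathcal B}_n|\le Cn^{-1/4}\log n$.

Let $d(\alpha,\alpha')$ be the probability that the two directions order two independent copies of $X$ differently. The covering bound for VC classes (Dudley, 1978) gives a $1/n$-net for $d$ with at most $n^{C}$ points. Let $W_x$ be the symmetric difference of $\{z:\alpha^\top z\ge\alpha^\top x\}$ and $\{z:\alpha'^\top z\ge\alpha'^\top x\}$. If $d(\alpha,\alpha')\le1/n$, then (4) gives
$$\frac1n\sum_i|U_i(\alpha)-U_i(\alpha')|\le\int\mathbb P_n(W_x)\,P_X(dx)\le Cn^{-3/4}\log n .$$
The left side also has expectation at most $1/n$. By (1), moving to the net changes both $\tilde{\mathcal B}_n$ and its mean by $O(n^{-1/4}\log n)$. A union bound in (3) finishes the proof. ∎

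At every law in $\mathcal P$, therefore, the population criterion identifies $\mathrm{Span}(\eta_0)$ and the sample criterion converges in each fixed direction. These are the two facts from which Hong et al. deduce consistency.

### 2.3. Fourier envelopes

**Definition 2.3.** An *envelope* is a smooth nonincreasing function $\omega:[0,\infty)\to(0,\infty)$ such that $t\omega(t)$ is nondecreasing. The class $\mathcal P_\omega$ consists of the laws in $\mathcal P$ with $\sup_\xi|\mathcal FP_X(\xi)|/\omega(|\xi|)<\infty$.

Every envelope satisfies
$$\omega(t/a)\le a\,\omega(t)\quad(a\ge1),\qquad \omega(t)\ge\omega(1)/(1+t).\tag{5}$$

A *smooth model* is a law $Y=g(\eta^\top X)+\varepsilon$ in which $X$ has a Schwartz density, $g$ is $C^\infty$ with bounded derivative, and $P\{g'(\eta^\top X)\ne0\}>0$. Every sufficient subspace contains the gradient of the regression function wherever the density is positive. The central subspace is therefore $\mathrm{Span}(\eta)$. By (5), smooth models belong to every $\mathcal P_\omega$.

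## 3. Main Results

### 3.1. Method

In this subsection $\omega$ is an envelope with $\int_0^\infty\omega^2=\infty$. We modify a smooth model in two steps. The first makes a wrong direction the index, so that a consistent estimator must eventually report it. The second restores the original index without noticeably changing the probability of that report.

Both steps use a rapidly varying phase. For $N\ge1$ and $t>-2$, define $v_N$ and $\Phi_N$ by
$$\int_N^{v_N(t)}\omega(u)^2du=N(t+2),\qquad\Phi_N(t)=\int_0^tv_N .$$
The divergence of $\int\omega^2$ is what makes $v_N$ finite. We have $v_N\ge N$ and $v_N'=N\omega(v_N)^{-2}$.

Let $\Pi=\mathrm{Span}(e_1,e_2)$. Let $\mathcal D$ be the set of probability densities $a(x_1,x_2)\prod_{j>2}\phi(x_j)$, where $a$ is smooth with compact support in the open unit disc. A *pattern* is a smooth function $K(x,\theta)$ that has period one in $\theta$ and depends on $x$ only through $(x_1,x_2)$. Put $\bar K(x)=\int_0^1K(x,\theta)d\theta$. Write $\pi_\alpha h$ for the density of the image of $h(x)dx$ under $x\mapsto\alpha^\top x$. For functions on $\mathbb R$, put $\|u\|_{(k)}=\|u\|_1+\max_{0\le j\le k}\|u^{(j)}\|_\infty$.

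**Lemma 3.1.** *Let $f\in\mathcal D$, let $K$ be a pattern and let $\beta\in\Pi$ be a unit vector. Put $K_N(x)=K(x,\Phi_N(\beta^\top x))$ and $\psi_N=f\,(K_N-\bar K)$. The following hold as $N\to\infty$.*

*(i) $\sup_\xi|\mathcal F\psi_N(\xi)|/\omega(|\xi|)\to0$.*

*(ii) For every $r>0$, every $k$ and every smooth $g$, uniformly over $\Delta(\alpha,\beta)\ge r$,*
$$\|\pi_\alpha\psi_N\|_{(k)}\to0,\qquad\int\big\|\pi_\alpha\{\psi_N\,\phi(y-g(x_1))\}\big\|_1\,dy\to0 .$$

*(iii) For every $n$ and every bounded measurable $G$, $\int G\,(fK_N)^{\otimes n}\to\int G\,(f\bar K)^{\otimes n}$.*

*Proof.* Write $\xi=\tau\beta+\sigma$ with $\sigma\perp\beta$. We first show that, for every $m$,
$$|\mathcal F\psi_N(\xi)|\le C_m\,\rho_N\,\omega(|\tau|)(1+|\sigma|)^{-m},\qquad\rho_N=N^{-1/2}+\frac1{N\omega(N)}.\tag{6}$$
Here $\rho_N\to0$, since a bounded $t\omega(t)$ would make $\omega^2$ integrable.

Expand $K$ in a Fourier series in $\theta$ and integrate over $\beta^\perp$. This gives
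$$\mathcal F\psi_N(\xi)=\sum_{\lambda\in2\pi\mathbb Z\setminus\{0\}}\int_{-1}^1A_{\lambda,\sigma}(t)\,e^{i\{\lambda\Phi_N(t)+\tau t\}}dt,$$
where smoothness yields $\|A_{\lambda,\sigma}\|_{C^1}\le C_m\lambda^{-2}(1+|\sigma|)^{-m}$.

We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). On a subinterval of $[-1,1]$, it bounds $|\int Ae^{i\vartheta}|$ by $C\|A\|_{C^1}/M$ if $\vartheta'$ is monotone and $|\vartheta'|\ge M$. It gives the bound $C\|A\|_{C^1}/\sqrt M$ if $|\vartheta''|\ge M$.

Take $\vartheta=\lambda\Phi_N+\tau t$. On the interval where $|\tau|/2\le|\lambda|v_N\le2|\tau|$, inequality (5) gives
$$|\vartheta''|\ge N/\{4|\lambda|\,\omega(|\tau|)^2\}.$$
On the remaining intervals, of which there are at most two, $\vartheta'$ is monotone and
$$|\vartheta'|\ge\tfrac12\max(N,|\tau|)\ge N\omega(N)/\{2\omega(|\tau|)\}.$$
Each integral is thus at most $C|\lambda|^{1/2}\rho_N\omega(|\tau|)\|A_{\lambda,\sigma}\|_{C^1}$. Summing over $\lambda$ proves (6).

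At least one of $|\tau|$ and $|\sigma|$ is at least $|\xi|/2$, so (5) and (6) give (i).

For $\xi=u\alpha$ we have $|\sigma|\ge r|u|$. Fourier inversion then shows that $\pi_\alpha\psi_N$ and each of its derivatives tend to zero uniformly. The bound $|\psi_N|\le Cf$ controls the tails and gives convergence in $L^1$. For the second limit in (ii), apply the first to the pattern $K\phi(y-g(x_1))$ and use dominated convergence in $y$.

Finally, (i) gives (iii) when $G$ is a trigonometric polynomial. These are dense in $L^1(f^{\otimes n})$, and $K_N$ is uniformly bounded on the support of $f$. ∎

Call $(f,g)$ *admissible* if $f\in\mathcal D$ and if $X\sim f$, $Y=g(X_1)+\varepsilon$ is a smooth model. Starred quantities refer to the pair $(f^*,g^*)$.

**Lemma 3.2.** *Let $\tilde\eta_n$ be consistent at every smooth model. Let $(f,g)$ be admissible, let $\beta\in\Pi$ be a unit vector, and let $0<r\le\Delta(\beta,e_1)$, $k\in\mathbb N$ and $\delta>0$. Prescribe finitely many events, each involving finitely many observations. Then there is an admissible pair $(f^*,g^*)$ such that:*

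*(a) $|\mathcal Ff^*(\xi)-\mathcal Ff(\xi)|\le\delta\omega(|\xi|)$ for all $\xi$, and $\|g^*-g\|_\infty\le\delta$;*

*(b) $\|\pi_\alpha(f^*-f)\|_{(k)}\le\delta$ and $\|q^*_\alpha-q_\alpha\|_1\le\delta$ whenever $\alpha=\pm e_1$ or $\min\{\Delta(\alpha,e_1),\Delta(\alpha,\beta)\}\ge r$;*

*(c) the probability of each prescribed event changes by at most $\delta$;*

*(d) $P^*\{\Delta(\tilde\eta_n,\beta)<r\}>1-\delta$ for some $n\ge k$.*

*Proof.* Let $\zeta\in(0,1)$ be small. The requirements on it, given at the end, depend only on the data of the lemma.

*Step 1: make $\beta$ the index.* Put $T=4(1+\sup_{[-1,1]}|g|)$. Let $\kappa\ge0$ be smooth, with period one and mean one, and supported within $\zeta/T$ of the integers. Define
$$f^\circ(x)=Z_N^{-1}f(x)\,\kappa\big(\Phi_N(\beta^\top x)-g(x_1)/T\big),$$
where $Z_N$ normalizes the density. By Lemma 3.1, $Z_N\to1$, and we can fix $N$ so that $(f^\circ,g)$ satisfies (a)–(c) with tolerance $\zeta$.

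Let $\mathrm{saw}$ be a smooth function of period one that equals the identity on $[-1/4,1/4]$. Put $h=T\,\mathrm{saw}\circ\Phi_N$ on $[-1,1]$, and extend it smoothly with bounded derivative. Wherever $f^\circ>0$, we have $h'(\beta^\top x)\ne0$ and
$$|d(x)|\le\zeta,\qquad\text{where } d(x)=h(\beta^\top x)-g(x_1).$$
The law $Q$ given by $X\sim f^\circ$ and $Y=h(\beta^\top X)+\varepsilon$ is a smooth model with index $\beta$. By consistency, we can fix $n\ge k$ with
$$Q\{\Delta(\tilde\eta_n,\beta)<r\}>1-\zeta.\tag{7}$$

*Step 2: restore $e_1$.* Expectations in this step are under $f^\circ$. Let $V(x)$ be the conditional distribution function of $X_2$ given $X_1=x_1$, evaluated at $x_2$. It is smooth where $\pi_{e_1}f^\circ(x_1)>0$. The variable $V(X)$ is uniform and independent of $X_1$, and $(X_1,V(X))$ determines $X_2$ almost surely. Hence $d(X)$ is a function of $(X_1,V(X))$. By approximation in $L^2$, there is a smooth $D(t,\theta)$, of period one in $\theta$ and compactly supported in $t\in(-1,1)$, such that
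$$|D|\le\zeta,\qquad E\{d(X)-D(X_1,V(X))\}^2<\zeta^2/n .$$

Take a smooth $\chi$ with values in $[0,1]$ and compact support in $\{\pi_{e_1}f^\circ>0\}$. Take a smooth $\kappa_1\ge0$ with period one and mean one. Define the pattern
$$K(x,\theta)=1-\chi(x_1)+\chi(x_1)\,\kappa_1(\theta-V(x)).$$
If $E\chi(X_1)$ is close enough to one and $\kappa_1$ is supported close enough to the integers, then
$$E\int_0^1K(X,\theta)\{d(X)-D(X_1,\theta)\}^2d\theta<\zeta^2/n.\tag{8}$$
Now set
$$f^*(x)=f^\circ(x)K(x,\Phi_M(x_1)),\qquad g^*(t)=g(t)+D(t,\Phi_M(t)).$$
We have $\bar K=1$, and also $E\{K(X,\theta)\mid X_1\}=1$ for every $\theta$. The second identity shows that $f^*$ is a density with exactly the same first marginal as $f^\circ$.

Apply Lemma 3.1(iii), in direction $e_1$, to the pattern in (8). For large $M$,
$$\int f^*(x)\{h(\beta^\top x)-g^*(x_1)\}^2dx<\zeta^2/n .$$
Consider samples of size $n$ with predictor density $f^*$. By Pinsker's inequality, the regression functions $h(\beta^\top x)$ and $g^*(x_1)$ give sample laws within $\zeta/2$ in total variation. By Lemma 3.1(iii), the probability of the event in (7) under the first law tends to its probability under $Q$. This proves (d) with tolerance $2\zeta$.

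For large $M$, Lemma 3.1 also shows that $(f^*,g)$ satisfies (a)–(c) with tolerance $2\zeta$. For $\alpha=\pm e_1$, this uses the preservation of the first marginal. Replacing $g$ by $g^*$ changes each $q_\alpha$ by at most $\zeta$ in $L^1$. It changes the probability of an event involving $m$ observations by at most $m\zeta$. Thus (a)–(d) hold for small $\zeta$.

Finally, there is a compact interval on which $\pi_{e_1}f>0$ and $g$ is not constant. For small $\zeta$ the same is true of $(f^*,g^*)$, so this pair is admissible. ∎

### 3.2. Theoretical Results

We begin with the positive result, which needs no moment condition. The use of Plancherel's theorem along lines is standard in the study of projections (Kaufman, 1968).

**Theorem 3.3.** *Let $P\in\mathcal P$. Suppose $P_X$ is absolutely continuous with respect to a finite measure $\nu$ with $|\mathcal F\nu(\xi)|\le\omega(|\xi|)$, where $\omega$ is bounded, nonincreasing and square integrable on $[0,\infty)$. Then $\alpha\mapsto q_\alpha$ and $\alpha\mapsto c_\alpha$ are continuous in $L^1$. Moreover, almost surely,*
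$$\sup_\alpha|\hat{\mathcal B}_n(\alpha)-\mathcal B(\alpha)|\to0\qquad\text{and}\qquad\Delta(\hat\eta_n,\eta_0)\to0 .$$

*Proof.* For $h\in L^1(\nu\otimes dy)$, let $T_\alpha h$ be the image of the measure $h\,d\nu\,dy$ under $(x,y)\mapsto(\alpha^\top x,y)$. Each $T_\alpha$ is a contraction into the total variation norm. The functions $h$ for which $\alpha\mapsto T_\alpha h$ is continuous therefore form a closed subspace.

The projection of $e^{iv^\top x}\nu(dx)$ in direction $\alpha$ has Fourier transform $\mathcal F\nu(u\alpha+v)$. This is continuous in $\alpha$ and bounded by the square-integrable function $\omega((|u|-|v|)_+)$. By Plancherel's theorem, the projection has a density that is $L^2$-continuous in $\alpha$. Its variation outside $[-M,M]$ is at most $\nu(|x|>M)$, so it is also $L^1$-continuous.

The closed subspace thus contains every product $e^{iv^\top x}w(y)$ with $w\in L^1$. These products span a dense set, so the subspace contains the density of $(X,Y)$. This proves continuity of $q_\alpha$, and Lemma 2.1(b) gives continuity of $c_\alpha$ and $\mathcal B$.

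The set $\{c_\alpha\}$ is now compact. Lemma 2.2 and the Borel–Cantelli lemma give uniform convergence. By Lemma 2.1(a), the continuous function $\mathcal B$ is minimized only at $\pm\eta_0$, and consistency follows. ∎

Taking $\nu$ normal covers every predictor with a joint density. The theorem also covers some singular predictors, such as those with a density on a sphere when $p\ge3$. The next theorem shows that square integrability cannot be relaxed, whichever estimator is used.

**Theorem 3.4.** *Let $\omega$ be an envelope with $\int_0^\infty\omega^2=\infty$, and let $\delta\in(0,1)$. Let $\tilde\eta_n$ be any estimator that is consistent at every smooth model. There is a law $P\in\mathcal P_\omega$, of the form $Y=g(X_1)+\varepsilon$, such that:*

1. *$g$ is continuous and $\sup_t|g(t)-t|\le\delta$;*
2. *every projection $\alpha^\top X$ has a $C^\infty$ density;*
3. *the central subspace is $\mathrm{Span}(e_1)$, and the Hellinger correlation is maximized only at $\pm e_1$;*
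4. *$\Delta(\tilde\eta_{n_k},e_2)\to0$ almost surely, for some deterministic sequence $n_k\to\infty$.*

*Proof.* Put $\beta_k=\sin(2^{-k})e_1+\cos(2^{-k})e_2$ and $r_k=8^{-k}$. Define the compact sets
$$A_k=\big\{\alpha:\min\{\Delta(\alpha,e_1),\Delta(\alpha,\beta_j)\}\ge r_j\text{ for all }j>k\big\}.$$
They increase to $\mathbb S^{p-1}\setminus\{\pm e_1\}$. Indeed, a direction within $r_j$ of $\beta_j$ for infinitely many $j$ would have to be $\pm e_2$, but $\Delta(e_2,\beta_j)>r_j$.

*Construction.* Start from any $f_0\in\mathcal D$ and $g_0(t)=t$. In round $k$, apply Lemma 3.2 to $(f_{k-1},g_{k-1})$ with $\beta_k$, $r_k$, $k$, the events $E_1,\dots,E_{k-1}$ and the tolerance
$$\delta_k=2^{-k}\min\{\delta,(\gamma_1/7)^2,\dots,(\gamma_{k-1}/7)^2\}.$$
This produces a pair $(f_k,g_k)$, with law $P_k$ and affinity $\mathcal B_k$, and a sample size $n_k\ge k$. To finish the round, use inner regularity to choose a compact set of samples
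$$E_k\subset\{\Delta(\tilde\eta_{n_k},\beta_k)<r_k\},\qquad P_k(E_k)>1-2^{-k},$$
and put $\gamma_k=\min_{A_k}\mathcal B_k-\mathcal B_k(e_1)$. Lemma 2.1(a) and the continuity in Theorem 3.3 show that $\gamma_k>0$.

*The limit.* The links converge uniformly to a function $g$ with property 1. For each $\alpha$, Lemma 3.2(b) applies in all but finitely many rounds. Hence $\pi_\alpha f_k$ converges in every norm $\|\cdot\|_{(m)}$, and the joint densities $q_{k,\alpha}$ converge in $L^1$. The densities $f_k$ are tight, so they converge weakly to a law $\mu$ with property 2. It follows that $P_k$ converges weakly to the law $P$ given by $X\sim\mu$ and $Y=g(X_1)+\varepsilon$. Lemma 3.2(a) and (5) give $|\mathcal F\mu(\xi)|\le C\omega(|\xi|)$.

*Uniqueness of the direction.* For $\alpha\in A_k\cup\{e_1\}$,
$$\|q_\alpha-q_{k,\alpha}\|_1\le\sum_{j>k}\delta_j\le(\gamma_k/7)^2 .$$
Lemma 2.1(b) then gives $\mathcal B(\alpha)-\mathcal B(e_1)\ge\gamma_k/7$ on $A_k$. Thus $\pm e_1$ are the only minimizers of $\mathcal B$, and no other line is sufficient.

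Now let $S$ be any sufficient subspace, so that $g(X_1)$ is almost surely a function of $P_SX$. Put $S_0=S\cap\Pi$ and extend a basis of $S_0$ to one of $S$ by vectors $u_1,\dots,u_m$. Their components orthogonal to $\Pi$ are linearly independent. Given $(X_1,X_2)$, the vector $(u_i^\top X)_{i\le m}$ is therefore nondegenerate normal and has an everywhere positive density. By Fubini's theorem we may fix its value, and so $g(X_1)$ is a function of $P_{S_0}X$ alone. If $e_1\notin S_0$, then $S_0$ lies in a line other than $\mathrm{Span}(e_1)$, and that line would be sufficient. Hence $e_1\in S$. This proves property 3 and shows that $P\in\mathcal P_\omega$.

*Failure of the estimator.* Since $E_k$ is closed, the portmanteau theorem and Lemma 3.2(c) give
$$P(E_k)\ge\limsup_jP_j(E_k)\ge1-2^{1-k}.$$
Property 4 follows from the Borel–Cantelli lemma, because $\beta_k\to e_2$. ∎

The two theorems together locate the threshold.

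**Theorem 3.5.** *For $p\ge2$ and any envelope $\omega$, the following are equivalent:*

1. *$\int_0^\infty\omega(t)^2dt<\infty$;*
2. *the Hellinger correlation estimator is strongly consistent at every law in $\mathcal P_\omega$;*
3. *some estimator is consistent at every law in $\mathcal P_\omega$.*

*Proof.* Theorem 3.3 shows that 1 implies 2, and 2 clearly implies 3. An estimator as in 3 is consistent at every smooth model. If 1 failed, Theorem 3.4 would give a law in $\mathcal P_\omega$ at which it is inconsistent. ∎

For decay $|\xi|^{-a}$ with $0\le a\le1$, consistency over the class is possible exactly when $a>1/2$. For decay $|\xi|^{-1/2}(\log|\xi|)^{-a}$ with $a\ge0$, it is again possible exactly when $a>1/2$. Neither threshold depends on $p$.

### 3.3. Assumptions on the Link

The link in Theorem 3.4 cannot be required to be Hölder continuous. A standard penalized least squares argument shows this.

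**Proposition 3.6.** *There is an estimator that is consistent at every law in $\mathcal P$ of the form $Y=g(\eta_0^\top X)+\varepsilon$ with $g$ Hölder continuous of some order in $(0,1]$.*

*Proof.* For $j\ge2$, let $\mathcal G_j$ be the set of functions $h:\mathbb R\to[-1,1]$ with $|h(t)-h(t')|\le j|t-t'|^{1/j}$. These sets increase with $j$ and are compact under locally uniform convergence. The loss
$$\{\tanh y-h(\alpha^\top x)\}^2/(1+|x|)$$
depends continuously on $(\alpha,h)$ in the supremum norm. By Hoeffding's inequality, there are deterministic sequences $j_n\to\infty$ and $a_n\to0$ with the following property. Under every law, with probability tending to one, empirical and expected losses differ by less than $a_n/2$ throughout $\mathbb S^{p-1}\times\mathcal G_{j_n}$. Minimize the empirical loss plus $ja_n$ over $j\le j_n$, $\alpha$ and $h\in\mathcal G_j$.

We have $E(\tanh Y\mid X)=\Lambda(g(\eta_0^\top X))$, where $\Lambda$ is Lipschitz and strictly increasing. So $\Lambda\circ g$ belongs to some $\mathcal G_{j_0}$, and $(\eta_0,\Lambda\circ g)$ minimizes the expected loss. On the event above, for large $n$, the selected $j$ is at most $j_0$ and the excess loss is at most $(j_0+1)a_n$. A pair with zero excess loss makes $g(\eta_0^\top X)$ a function of $\alpha^\top X$, which forces $\alpha=\pm\eta_0$. Compactness gives consistency. ∎

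The Hellinger correlation estimator does not share this property. At the scale of the nearest-neighbor distances, its criterion can report more dependence than is present. Let $\mathrm{sq}$ have period one and equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$.

**Lemma 3.7.** *Let $s:(0,1)\to(-1,1)$ be continuous and not identically zero. For integers $N$, put $c_N(u,v)=1+\mathrm{sq}(Nu)s(v)$, and let $B_0=\iint\sqrt{c_N}$, which does not depend on $N$. There is an integer $\lambda$ such that, with $n=(2\lambda N)^2$,*
$$\lim_{N\to\infty}b_n(c_N)<B_0 .$$

*Proof.* After magnification by $\sqrt n$, the stripes have width $\lambda$. For a fixed value $s$, let $\varrho(t)=1+s\,\mathrm{sq}(t/2\lambda)$. Let $M(t,r)$ be the integral of $\varrho(z_1)$ over the disc with center $(t,0)$ and radius $r$. Large $r$ are uniformly negligible in the integral in (2), because $E(nR_1^2)\le C$. Therefore
$$\lim_Nb_n(c_N)-B_0=\frac1\lambda\int_0^1\Gamma_\lambda(s(v))\,dv,\qquad\Gamma_\lambda(s)=\int_0^{2\lambda}\!\!\int_0^\infty\varrho(t)\big\{e^{-M(t,r)}-e^{-\pi\varrho(t)r^2}\big\}dr\,dt .$$
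The integrand vanishes unless the disc crosses a stripe boundary. It is nonpositive on the lighter stripes. On the heavier stripes, $M(t,r)\ge r^2/C$ with an absolute constant. Hence $\Gamma_\lambda(s)\le C$ for all $\lambda$ and $s$.

Write the distance from $t$ to the nearest boundary as $wr$. For $0<w<1$, let $a=a(w)\in(0,1/2)$ be the fraction of the unit disc beyond a chord at distance $w$ from its center. A period contains two boundaries. Dominated convergence and integration in $r$ give
$$\lim_{\lambda\to\infty}\Gamma_\lambda(s)=\frac1\pi\int_0^1\Big\{\frac{1+s}{1+s(1-2a)}+\frac{1-s}{1-s(1-2a)}-2\Big\}dw=-\frac4\pi\int_0^1\frac{s^2a(1-2a)}{1-s^2(1-2a)^2}\,dw .$$
This is negative when $s\ne0$. Fatou's lemma, applied to $C-\Gamma_\lambda$, completes the proof. ∎

**Theorem 3.8.** *There is a law in $\mathcal P$ with $Y=X_1+\varepsilon$, under which every $\alpha^\top X$ has a $C^\infty$ density and $\Delta(\hat\eta_{n_k},e_2)\to0$ almost surely for some deterministic sequence $n_k\to\infty$.*

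*Proof.* If $U$ is uniform, the copula density of $(U,\mathrm{sq}(NU)/2+\varepsilon)$ has the form $c_N$ of Lemma 3.7. Here $s(v)=\tanh(y/2)$, where $y$ is the $v$-quantile of the second coordinate. Fix $\lambda$ as in that lemma and write the limit as $B_0-3\gamma$, with $\gamma>0$.

Let $\zeta>0$ be small. Choose $f_0\in\mathcal D$ under which $X_1$ and $X_2$ are independent, $X_1$ is symmetric, and $\big||X_1|-1/2\big|\le\zeta$. Put $J=\mathrm{sign}(x_1)$. Its jump lies outside the support of $f_0$, so it can be smoothed in any pattern. We construct a replacement for Lemma 3.2 that keeps the link linear.

*One round.* Suppose $f\in\mathcal D$ is supported within the support of $f_0$ and satisfies
$$\|\pi_\beta(Jf)\|_1\le\zeta.\tag{9}$$
Let $f^\pm=\pi_\beta(f1\{J=\pm1\})$, and let $F$ be the distribution function of $\beta^\top X$. By (9), there is a smooth $w$, compactly supported in $\{f^+f^->0\}$, with $0\le w\le\min(f^+,f^-)$ and $\int w\ge1/2-\zeta$. Choose a smooth $S$ with period one and mean zero such that $|S|\le1$ and $\int_0^1|S-\mathrm{sq}|\le\zeta$. With $t=\beta^\top x$, set
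$$f^*(x)=f(x)\Big\{1+J\,\frac{w(t)}{f^J(t)}\,S(NF(t))\Big\}.$$
This replaces $f^\pm$ by $f^\pm\pm wS(NF)$, so it preserves the law of $\beta^\top X$.

The derivative $F'$ is bounded below on the support of $w$. One integration by parts therefore gives (6) with $(1+|\tau|)/N$ in place of $\rho_N\omega(|\tau|)$. This bound suffices for the proofs of Lemma 3.1(ii) and (iii). Hence conclusions (b) and (c) of Lemma 3.2 hold for large $N$.

We next verify conclusion (d) for $\hat\eta_n$, with $n=(2\lambda N)^2$. Under $f^*$, the law of $(F(\beta^\top X),J)$ is within $O(\zeta)$ in total variation of the law of $(U,\mathrm{sq}(NU))$. Under either $f$ or $f^*$, we have $|X_1-J/2|\le\zeta$ and $EJ=O(\zeta)$. The conditional density of $F_Y(Y)$ given $X$ is $\phi(y-X_1)/f_Y(y)$, evaluated at $y=F_Y^{-1}(v)$. By Scheffé's lemma it tends to $1+Js(v)$ in $L^1$ as $\zeta\to0$, uniformly in $f$, $\beta$, $N$ and $X$. Using Lemma 2.2(a), we can thus fix $\zeta$, once for all rounds, so that
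$$\limsup_Nb_n(c^*_\beta)\le B_0-2\gamma,\qquad\mathcal B_f(e_1)\ge B_0-\gamma,$$
where $\mathcal B_f$ is the affinity under $f$.

Uniformly over $\Delta(\alpha,\beta)\ge r$, we have $q_\alpha^*\to q_\alpha$ in $L^1$. The set $\{q_\alpha\}$ is compact by Theorem 3.3. Lemmas 2.1 and 2.2(a) therefore give, uniformly over these directions,
$$b_n(c_\alpha^*)\to\mathcal B_f(\alpha)\ge B_0-\gamma .$$
Since Lemma 2.2(b) is uniform over laws, $P^*\{\Delta(\hat\eta_n,\beta)<r\}\to1$. This is (d).

*Iteration.* The quantity $\|\pi_\beta(Jf_0)\|_1$ is continuous in $\beta$ and vanishes at $e_2$. Start the construction in Theorem 3.4 at a round so late that it is at most $\zeta/2$ for every $\beta_k$ used. In round $k$, require also that
$$\|\pi_{\beta_j}\{J(f_k-f_{k-1})\}\|_1\le2^{-k-1}\zeta\qquad\text{for all }j>k .$$
This is possible by the analogue of Lemma 3.1(ii), since $\Delta(\beta_j,\beta_k)\ge r_k$. Condition (9) then holds in every round. The rest of the proof of Theorem 3.4 applies unchanged, except that it gives no Fourier envelope. ∎

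## 4. Discussion

For the classes $\mathcal P_\omega$, square integrability of $\omega$ separates strong consistency of the Hellinger correlation estimator from the nonexistence of any consistent estimator. The data processing inequality identifies the direction throughout $\mathcal P$, but estimation needs a further restriction. Fourier decay of the predictor is one such restriction. Hölder continuity of the link, with normal errors, is another, although it calls for a different estimator.

The threshold is sharp for these classes; it is not a necessary condition for consistency at an individual law. The failures are proved along subsequences, and by Theorem 3.3 they cannot be obtained for all estimators if $X$ must have a joint density. Each finite stage of Theorem 3.4 is nevertheless a smooth model. An estimator that is consistent for all smooth models can therefore be almost orthogonal to the truth, with high probability, in some smooth and nearly linear model at an arbitrarily large sample size.

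Two questions remain open. We do not know whether the linear example of Theorem 3.8 can be built under every envelope with $\int\omega^2=\infty$. For structural dimension $d$, Plancherel's theorem suggests the threshold $\int\omega(t)^2t^{d-1}dt<\infty$, but we have treated only $d=1$.
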